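# Second-order gradient sampling without convexity: global convergence and generic superlinear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order gradient sampling minimizes a maximum of Taylor expansions over a ball. Gebken proved that it converges for convex objectives and asked about the nonconvex case. We show that the original method can converge to a noncritical point of a piecewise linear function, and we repair it by changing how the radius is controlled. We assume a locally Lipschitz objective whose Hessians exist on a dense set and are locally bounded, a bounded initial level set, and globally solved subproblems. The new method needs finitely many samples per step, and its limit points are Clarke critical if the objective is semismooth. Suppose that the objective is a continuous selection of finitely many $C^{2,\nu}$ functions or is semialgebraic. Then, for almost every linear perturbation and every starting point with a bounded level set, the method converges R-superlinearly and reaches accuracy $\alpha$ within $O(\log\log(1/\alpha))$ oracle calls. This requires no max-structure, no growth condition and no constraint qualification. For finite maxima, the limit is then a strict local minimizer.

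## 1 Introduction

Gradient sampling [4] computes descent directions for a nonsmooth function $f:\mathbb R^n\to\mathbb R$ from gradients collected in a ball. In [13], Gebken collected second-order Taylor expansions instead and took their maximum as a model of $f$. The main theorem of that work (Theorem 4.3) assumes that $f$ is convex with bounded level sets and that all expansions in the ball are available. It states that the objective values converge to the minimum. The nonconvex case, the sampled version and the rate were left open in its first version.

Later versions of [13] also consider sampling and max-type objectives. The strongest results for this model that we know of are due to Gebken and Ulbrich, and they concern lower-$C^2$ functions, that is, maxima of smooth functions. In [14], R-superlinear convergence is shown under a growth condition, provided that a small initial trust region contains the minimizer. In [15], a trust-region method with critical accumulation points is used to find such a region. This is proved to succeed for finite maxima in two cases: sharp growth, and quadratic growth with affinely independent active gradients and strict complementarity. Other superlinear black-box methods rely on convexity and further structure [19, 21], or on sharpness and a known optimal value [5]. Beyond max-type functions, nearly linear convergence is known near generic semialgebraic minimizers [8], and growth conditions relevant to linear convergence on piecewise smooth functions are studied in [18].

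In this article, we remove convexity and max-structure from the convergence theorem of [13], and we obtain a rate that generically needs no hypothesis on the limit. The method of [13] cannot do this unchanged, as Example 3.1 shows. (Failures of other nonsmooth trust-region methods are given in [1, 6].) We keep its model and its subproblem and change the control of the radius. Under the standing assumptions of Section 3, for a bounded initial level set, and for one choice of parameters that does not depend on $f$, we prove the following.

1. If $f$ is semismooth, then every limit point is critical. For convex $f$, this gives the conclusion of [13, Thm. 4.3] with finitely many samples per step (Theorem 4.3).
2. If $f$ is piecewise $C^{2,\nu}$ or semialgebraic, then every limit point also satisfies a second-order condition. For finite maxima, it excludes saddle points with quadratic descent (Theorem 4.3).
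3. For the same two classes and almost every $v\in\mathbb R^n$, the method applied to $x\mapsto f(x)-v^\top x$ converges R-superlinearly, with all oracle calls counted, from every starting point whose level set is bounded. For finite maxima, the limit is a local minimizer with quadratic growth (Theorem 5.3).
4. For the same two classes, no perturbation is needed for this rate if $f$ grows quadratically at a limit point (Theorem 4.6).

Without max-structure, the model can be wrong to first order. For instance, the model of $-|x|$ around $0$ is $|x|$. Our analysis rests on two observations. First, the model is still accurate at the limit point itself, because every piece of $f$ that occurs near this point is active there. Second, a descent method never sees a value below its limit value. Generically, this can take the place of a growth condition.

Several ingredients come from earlier work. The stopping test for sampling, the superlinearly shrinking radii and the repeated launch of a local method from a global one are adapted from [14, 15]. A growing grid of radii is used in [8]. That first-order cuts of a semismooth function nearly pass through the solution is the basis of [5]. Our genericity arguments follow the approach of [10, 11]. Unlike [14, 15], we treat neither models of order above two nor objectives with locally unbounded Hessians.

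Section 2 collects the tools we use. Section 3 contains the counterexample and the analysis of second-order information near a point. Section 4 presents the method and its convergence, Section 5 treats generic perturbations, and Section 6 lists open questions.

## 2 Basic concepts

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B_\varepsilon(x)$ for the closed ball, and $q_{\mathcal H}(d):=d^\top\mathcal Hd$. For locally Lipschitz $f$, let $\partial f$ be the Clarke subdifferential [7]. A point $\bar x$ is *critical* if $0\in\partial f(\bar x)$. If $\bar x$ is not critical, then separation and upper semicontinuity give a unit vector $u$ and $c>0$ with

$$\xi^\top u\le -c\quad\text{for all }\xi\in\partial f(y)\text{ and all }y\text{ near }\bar x. \tag{1}$$

We say that $f$ has *quadratic growth* at $\bar x$ if $f(z)\ge f(\bar x)+\mu\|z-\bar x\|^2$ for some $\mu>0$ and all $z$ near $\bar x$.

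**Definition 2.1.** The function $f$ is *upper semismooth* at $\bar x$ if
$$f(y)+\xi^\top(\bar x-y)\le f(\bar x)+o(\|y-\bar x\|)\quad\text{as }y\to\bar x,$$
uniformly in $\xi\in\partial f(y)$.

This holds for convex functions, for lower-$C^1$ functions [24] and for semismooth functions [20]. The last class contains all piecewise smooth functions and all locally Lipschitz semialgebraic functions [3].

**Definition 2.2.** Let $\nu\in(0,1]$. A continuous function $f$ is *piecewise $C^{2,\nu}$* if every point has an open neighborhood $U$ and finitely many $C^2$ *selection functions* $f_1,\dots,f_m:U\to\mathbb R$, with locally $\nu$-Hölder Hessians, such that $f(y)\in\{f_1(y),\dots,f_m(y)\}$ for all $y\in U$. It is a *finite maximum* if these can be chosen with $f=\max_af_a$ on $U$.

Such functions are locally Lipschitz [23, Sec. 4.1]. They include all finite compositions of smooth maps, maxima, minima and absolute values.

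We use the following facts from semialgebraic geometry. See [2, 9] for (S1)–(S3) and [17] for (S4).

**(S1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection.

**(S2)** A semialgebraic function $\psi:(0,t_0)\to\mathbb R$ is $C^1$ for small $t$ and has a limit in $[-\infty,\infty]$ as $t\to0$. If the limit is $0$, then $\psi(t)=O(t^\nu)$ for some $\nu>0$.

**(S3)** (Hardt triviality and cell decomposition.) Given finitely many semialgebraic set-valued maps $Z$ on $\mathbb R^n$, there is a finite partition of $\mathbb R^n$ into $C^1$ submanifolds $\mathcal M$ with the following properties. For $\bar x\in\mathcal M$, every element of $Z(\bar x)$ is the value at $\bar x$ of a continuous selection of $Z$ on $\mathcal M$. If $Z$ has finite values, then $Z(y)=\{g_1(y),\dots,g_l(y)\}$ on $\mathcal M$, for $C^1$ maps $g_a$ with pairwise distinct values.

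**(S4)** A bounded semialgebraic set is a finite union of sets $X$ in which any two points $y,y'$ are joined by an arc in $X$ of length at most a constant times $\|y-y'\|$.

## 3 Second-order information for functions without max-structure

Let $D^2$ be the set of points $y$ such that $f$ is differentiable near $y$ and $\nabla f$ is differentiable at $y$. Our **standing assumptions** are that $f$ is locally Lipschitz, that $D^2$ is dense, and that $\nabla^2f$ is bounded on every bounded subset of $D^2$. They are implied by those of [13]. Let

$$\mathcal A:=\{(y,f(y),\nabla f(y),\nabla^2f(y)):y\in D^2\}.$$

We call an element $J=(y,f(y),\xi,\mathcal H)$ of the closure $\overline{\mathcal A}$ a *jet at $y$*. It satisfies $\xi\in\partial f(y)$, and $\mathcal H$ is symmetric. The *second-order $\varepsilon$-jet* $\mathcal J^2_\varepsilon f(x)$ of [13] is the set of all jets at points of $B_\varepsilon(x)$. It is nonempty and compact for every $\varepsilon\ge0$. An *oracle call* at $y$ returns one arbitrary jet at $y$.

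For a jet $J$ and a nonempty bounded set $W$ of jets, define

$$p_J(z):=f(y)+\xi^\top(z-y)+\tfrac12q_{\mathcal H}(z-y),\qquad \mathcal T^W(z):=\sup_{J\in W}p_J(z).$$

We write $\mathcal T_{x,\varepsilon}$ for the model with $W=\mathcal J^2_\varepsilon f(x)$.

Algorithm 1 of [13] computes $\theta=\min_{B_\varepsilon(x)}\mathcal T_{x,\varepsilon}$. If $\theta\le f(x)-\tau\varepsilon$, it moves to a minimizer. Otherwise it multiplies $\varepsilon$ and $\tau$ by fixed factors in $(0,1)$. The following example answers the question of its convergence for nonconvex functions in the negative.

**Example 3.1.** Consider the piecewise linear function
$$f(s,t):=\max\big\{\min\{s+3|t|,\,2s\},\ |s|+|t|-10\big\}.$$
It has bounded level sets. On a neighborhood of $B_2(0)$ it equals the inner minimum, whose gradients are $(1,\pm3)$ and $(2,0)$. Hence $B_2(0)$ contains no critical point.

Start the method of [13] at $(1,0)$ with any $\varepsilon\le1/2$, any $\tau>0$ and any reduction factors. We claim that it always holds that $x=(s,0)$ with $0<s\le1$ and $\varepsilon\le s/2$. A reduction of $\varepsilon$ preserves this. The distance from $x$ to the region where the piece with gradient $(2,0)$ is selected equals $s/\sqrt{10}$, so there are two cases.

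- If $\varepsilon\ge s/\sqrt{10}$, this piece enters the model. Then $\theta\ge2(s-\varepsilon)\ge s=f(x)$, and no step is taken.
- If $\varepsilon<s/\sqrt{10}$, the model is $(s',t')\mapsto s'+3|t'|$. Its unique minimizer in the ball is $(s-\varepsilon,0)$, and $s-\varepsilon>(\sqrt{10}-1)\varepsilon>2\varepsilon$.

This proves the claim. As $s$ decreases monotonically, the iterates converge to a noncritical point of $[0,1]\times\{0\}$.

In the example, the radius is always too small for the ball to contain the limit point. We now show that the model is well behaved on balls that do contain it. Let $G(\bar x)$ be the set of gradient components of the jets at $\bar x$.

**Definition 3.2.** Let $\nu>0$. The function $f$ is *$\nu$-stable* at $\bar x$ if $G(\bar x)$ is finite and there are $C,r>0$ with the following property. For every $\varepsilon\in(0,r]$ and every $J\in\mathcal J^2_\varepsilon f(\bar x)$, there is $\bar J\in\mathcal J^2_0f(\bar x)$ with
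$$|p_J(z)-p_{\bar J}(z)|\le C\varepsilon^{2+\nu}\quad\forall z\in B_\varepsilon(\bar x). \tag{2}$$

**Lemma 3.3.** *A piecewise $C^{2,\nu}$ function satisfies the standing assumptions and is $\nu$-stable at every point. Every jet at $y\in U$ has the form $(y,f_a(y),\nabla f_a(y),\nabla^2f_a(y))$ for some $a$.*

*Proof.* Finitely many relatively closed sets $\{f=f_a\}$ cover $U$, so the union of their interiors is dense in $U$. Hence $D^2$ is dense.

Let $y\in D^2\cap U$, and let $P$ and $P_a$ be the second-order Taylor polynomials of $f$ and $f_a$ at $y$. Suppose that $P\ne P_a$ for all $a$. Then there is $u$ with $P(y+u)\ne P_a(y+u)$ for all $a$. Each $t\mapsto(P-P_a)(y+tu)$ is a nonzero polynomial of degree at most two, while the Taylor remainders are $o(t^2)$. So $f(y+tu)\ne f_a(y+tu)$ for all $a$ and all small $t>0$, which is impossible. This proves the last claim for jets in $\mathcal A$, and it extends to $\overline{\mathcal A}$ because there are finitely many $a$. It implies that the Hessians are locally bounded and that $\mathcal J^2_0f(\bar x)$ is finite.

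For small $r$, every index $a$ that occurs in $\mathcal J^2_rf(\bar x)$ occurs in $\mathcal J^2_\varepsilon f(\bar x)$ for all $\varepsilon>0$. By closedness, the corresponding tuple $\bar J$ of $f_a$ at $\bar x$ is then a jet of $f$. If $J\in\mathcal J^2_\varepsilon f(\bar x)$ comes from $f_a$, then both $p_J$ and $p_{\bar J}$ differ from $f_a$ by $O(\varepsilon^{2+\nu})$ on $B_\varepsilon(\bar x)$. This gives (2). ∎

A semialgebraic function can have infinitely many jets at one point, as $\sqrt{x_1^4+x_2^4}$ does at $0$. Stability holds nevertheless. The proof uses a second-order version of the curve argument in [3].

**Lemma 3.4.** *If $f$ is semialgebraic and satisfies the standing assumptions, then at every $\bar x$ it is $\nu$-stable for some $\nu>0$.*

*Proof.* Apply (S4) to $D^2\cap B_1(\bar x)$. At each point of this set, $\nabla f$ is differentiable with derivative bounded by some $K$. So $\nabla f$ is $K$-Lipschitz along arcs in this set that are parametrized by length. It is therefore Lipschitz on each of the finitely many sets $X$ and has at most one limit at $\bar x$ along each of them. Hence $G(\bar x)$ is finite.

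Consider the semialgebraic function
$$\omega(\varepsilon):=\varepsilon^{-2}\sup_{J\in\mathcal A\cap\mathcal J^2_\varepsilon f(\bar x)}\ \min_{\bar J\in\mathcal J^2_0f(\bar x)}\ \max_{z\in B_\varepsilon(\bar x)}|p_J(z)-p_{\bar J}(z)|.$$
Suppose that $\omega$ does not tend to $0$. By (S1) and (S2), there are $c>0$ and a semialgebraic curve $J(\varepsilon)=(y(\varepsilon),f(y(\varepsilon)),\xi(\varepsilon),\mathcal H(\varepsilon))\in\mathcal A$ with $\|y(\varepsilon)-\bar x\|\le\varepsilon$ for which the above minimum is at least $c\varepsilon^2$ for all small $\varepsilon$.

The curve is bounded, so it converges to some $\bar J=(\bar x,f(\bar x),\bar\xi,\bar{\mathcal H})\in\mathcal J^2_0f(\bar x)$. The components of $y'(\varepsilon)$ also have limits, and these are finite since $\|y(\varepsilon)-\bar x\|\le\varepsilon$. As $y(\varepsilon)\in D^2$, the chain rule gives
$$\frac{d}{d\varepsilon}\big(\xi-\nabla p_{\bar J}(y)\big)=(\mathcal H-\bar{\mathcal H})y'=o(1),\qquad \frac{d}{d\varepsilon}\big(f(y)-p_{\bar J}(y)\big)=\big(\xi-\nabla p_{\bar J}(y)\big)^\top y'.$$
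Both differentiated quantities tend to $0$. Integrating, the first is $o(\varepsilon)$, and then the second is $o(\varepsilon^2)$. So at $y(\varepsilon)$, the quadratic $p_{J(\varepsilon)}-p_{\bar J}$ has value $o(\varepsilon^2)$, gradient $o(\varepsilon)$ and Hessian $o(1)$. It is thus $o(\varepsilon^2)$ on $B_\varepsilon(\bar x)$, a contradiction.

By (S2), $\omega(\varepsilon)=O(\varepsilon^\nu)$ for some $\nu>0$. Every element of $\mathcal J^2_\varepsilon f(\bar x)$ is a limit of elements of $\mathcal A\cap\mathcal J^2_{2\varepsilon}f(\bar x)$, so (2) follows. ∎

## 4 A descent method with restarted radii

### 4.1 Sampling the second-order ε-jet

We build the model as in [13], with a stopping test of the type used in [14].

> **Algorithm 1** (Model step)
>
> **Require:** Center $x$, radius $\varepsilon>0$, tolerance $\eta>0$.
>
> 1. Choose a nonempty compact set $W\subseteq\mathcal J^2_\varepsilon f(x)$.
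> 2. Compute a global minimizer $z$ of $\mathcal T^W$ on $B_\varepsilon(x)$, and set $\theta=\mathcal T^W(z)$.
> 3. Call the oracle at $z$ to obtain a jet $J$.
> 4. If $f(z)\le\theta+\eta$, return $z$. Otherwise add $J$ to $W$ and go to step 2.

In practice, step 1 uses a stored jet at $x$ and, optionally, other stored jets in the ball. It then needs no oracle call, and our counts refer to this case. The choice $W=\mathcal J^2_\varepsilon f(x)$ gives the theoretical step of [13], so our convergence results cover both versions. Termination follows from Kelley's argument [16].

**Lemma 4.1.** *Algorithm 1 stops after finitely many oracle calls.*

*Proof.* Let $L>0$ be a common Lipschitz constant on $B_\varepsilon(x)$ of $f$ and of all $p_J$ with $J\in\mathcal J^2_\varepsilon f(x)$. Suppose that the test in step 4 fails at $z$, with jet $J$, and later at $z'$. Then
$$f(z')-\eta>p_J(z')\ge f(z)-L\|z-z'\|\ge f(z')-2L\|z-z'\|.$$
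So the points at which the test fails are $\eta/(2L)$-separated in a compact set. ∎

### 4.2 The method and its global convergence

In each iteration, we go through a list of radii, beginning again with the first. From each radius we start a *run* of model steps with rapidly shrinking radii, which continues as long as it passes three tests. The *record* $f_{\rm rec}$ is the smallest objective value evaluated so far. It is updated after every oracle call, together with a point that attains it.

> **Algorithm 2** (Descent method)
>
> **Require:** Starting point $x^0$; sequences $\varepsilon_j\in(0,1)$ with $\varepsilon_j\to0$, $\tau_j>0$, $\sigma_j>0$, and $N_j\in\mathbb N$ with $N_j\to\infty$.
>
> 1. Call the oracle at $x^0$. Set $i=j=0$.
> 2. Start run $(i,j)$: set $k=0$, $w^0=x^i$ and $\delta_0=\varepsilon_j$.
> 3. Set $\delta_{k+1}=\delta_k^{1+\sigma_j}$ and $\eta_k=\delta_{k+1}^2/|\log\delta_k|$. Let $w^{k+1}$ be the output of Algorithm 1 for $(w^k,\delta_k,\eta_k)$.
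> 4. If the following three conditions hold, set $k=k+1$ and go to step 3:
>    - (T1) $\|w^{k+1}-w^k\|\le\delta_k/2$;
>    - (T2) $f(w^{k+1})\le f_{\rm rec}+2\eta_k$;
>    - (T3) step 3 used at most $N_j$ oracle calls.
> 5. If $j<i$ and $f_{\rm rec}>f(x^i)-\tau_j\varepsilon_j$, set $j=j+1$ and go to step 2.
> 6. Let $x^{i+1}$ be the record point. Set $i=i+1$ and $j=0$, and go to step 2.

One choice for which all results below hold is $\varepsilon_j=\tau_j=2^{-j-1}$, $\sigma_j=1/(j+3)$ and $N_j=j+1$.

By Lemma 4.1, exactly one of two cases occurs. In the first, some run $(i,j)$ is *endless*. Since $\delta_{k+1}/\delta_k\to0$, test (T1) shows that its points converge to some $\bar x$ and that
$$\|w^k-\bar x\|\le\tfrac34\delta_k=\tfrac34\,\varepsilon_j^{(1+\sigma_j)^k}\quad\text{for all large }k. \tag{3}$$
We call $\bar x$ the *limit point* of Algorithm 2. By (T3), each step costs at most $N_j$ oracle calls, and only finitely many calls precede the run. So the method reaches $\|w^k-\bar x\|\le\alpha$ after a total of
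$$\frac{N_j}{\log(1+\sigma_j)}\log\log\frac1\alpha+O(1) \tag{4}$$
oracle calls as $\alpha\to0$. In this case we say that the method *converges superlinearly*.

In the second case, $(x^i)_i$ is infinite, and the *limit points* are its accumulation points.

**Lemma 4.2.** *Let $\bar x$ be a limit point.*

*(a) The records converge to $f(\bar x)$. In particular, no evaluated value is below $f(\bar x)$.*

*(b) If no run is endless, then for every $j$ there is an $i$ such that run $(i,j)$ is started and $\|x^i-\bar x\|\le\varepsilon_j/4$.*

*(c) There is a sequence of radii $t\to0$ along which*
$$\min_{z\in B_{t/4}(\bar x)}\mathcal T_{\bar x,2t}(z)\ge f(\bar x)-\frac{t^2}{|\log t|}. \tag{5}$$

*Proof.* (a) In an endless run, $f(w^{k+1})-2\eta_k\le f_{\rm rec}\le f(w^{k+1})$ and $\eta_k\to0$. Otherwise, $f(x^i)$ is the record at the start of iteration $i$, and the claim follows from monotonicity and continuity.

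(b) For all large $i$, we have $i\ge j$ and $f(x^i)-f(\bar x)<\tau_l\varepsilon_l$ for every $l<j$. By (a), step 5 then increases the second index until it reaches $j$. Among these $i$, choose one with $x^i$ close enough to $\bar x$.

(c) By (3) or (b), Algorithm 1 is called with arbitrarily small radii $t$, centers $x\in B_{3t/4}(\bar x)$ and tolerances $\eta\le t^2/|\log t|$. For these calls, $B_{t/4}(\bar x)\subseteq B_t(x)\subseteq B_{2t}(\bar x)$. The output $z$ and the final set $W$ therefore satisfy
$$f(\bar x)\le f(z)\le\min_{B_t(x)}\mathcal T^W+\eta\le\min_{B_{t/4}(\bar x)}\mathcal T_{\bar x,2t}+\eta. \qquad∎$$

**Theorem 4.3.** *Let $f$ satisfy the standing assumptions, and let $\{x:f(x)\le f(x^0)\}$ be bounded. Then Algorithm 2 has a limit point, and every limit point $\bar x$ has the following properties.*

*(a) If $f$ is upper semismooth at $\bar x$, then $\bar x$ is critical. In particular, for convex $f$ the records converge to $\min f$, and for strictly convex $f$ the iterates converge to the minimizer.*

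*(b) If $f$ is piecewise $C^{2,\nu}$ or semialgebraic, then*
$$\liminf_{z\to\bar x}\frac{\mathcal T_{\bar x,0}(z)-f(\bar x)}{\|z-\bar x\|^2}\ge0. \tag{6}$$
*If $f$ is a finite maximum, then (6) also holds with $f(z)$ in place of $\mathcal T_{\bar x,0}(z)$.*

*Proof.* A limit point exists because an endless run converges and all $x^i$ lie in the level set.

(a) Suppose that $\bar x$ is not critical, and take $u$ and $c$ from (1). Uniformly in $J=(y,f(y),\xi,\mathcal H)\in\mathcal J^2_{2t}f(\bar x)$, we have
$$p_J\big(\bar x+\tfrac t4u\big)=f(y)+\xi^\top(\bar x-y)+\tfrac t4\xi^\top u+O(t^2)\le f(\bar x)-\tfrac c4t+o(t).$$
This contradicts (5). The claims for convex $f$ follow from Lemma 4.2(a), since critical points are then minimizers.

(b) By Lemmas 3.3 and 3.4, $f$ is stable at $\bar x$, so $\mathcal T_{\bar x,2t}\le\mathcal T_{\bar x,0}+o(t^2)$ on $B_{2t}(\bar x)$. By (5), the nonpositive function
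$$\psi(t):=t^{-2}\Big(\min_{B_t(\bar x)}\mathcal T_{\bar x,0}-f(\bar x)\Big)$$
tends to $0$ along a sequence $t\to0$. In both classes, $\mathcal T_{\bar x,0}$ is semialgebraic; in the first, it is a maximum of finitely many quadratics. So $\psi(t)\to0$ by (S2). The quotient in (6) is at least $\psi(\|z-\bar x\|)$, which proves (6).

If $f$ is a finite maximum, then every $p_J$ with $J\in\mathcal J^2_0f(\bar x)$ is the Taylor polynomial of some $f_a\le f$. Hence
$$f(z)\ge\mathcal T_{\bar x,0}(z)-o(\|z-\bar x\|^2), \tag{7}$$
which gives the last claim. ∎

### 4.3 Superlinear convergence

The next condition does not require $\bar x$ to be a minimizer, or even a critical point.

**Definition 4.4.** A point $\bar x$ is *nondegenerate* if there are $\mu,r>0$ such that every nonempty $W\subseteq\mathcal J^2_0f(\bar x)$ satisfies one of the following:

- (N1) $\mathcal T^W(z)\ge f(\bar x)+\mu\|z-\bar x\|^2$ for all $z\in B_r(\bar x)$;
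- (N2) $\min_{B_t(\bar x)}\mathcal T^W\le f(\bar x)-\mu t^2$ for all $t\in(0,r]$.

**Lemma 4.5.** *Let $f$ be $\nu$-stable at $\bar x$. Assume that $\bar x$ is nondegenerate or that $f$ has quadratic growth at $\bar x$. Then there are $N\in\mathbb N$ and $C_1,C_2,r_1>0$ with the following property. Suppose that Algorithm 1 is called with*
$$\varepsilon\le r_1,\qquad\|x-\bar x\|\le\varepsilon/4,\qquad\eta\ge C_1\varepsilon^{2+\nu},$$
*and that it evaluates no value below $f(\bar x)$. Then it stops after at most $N$ oracle calls, and its output satisfies*
$$f(z)\le f(\bar x)+2\eta,\qquad\|z-\bar x\|^2\le C_2\eta.$$

*Proof.* Write $\bar f=f(\bar x)$, and let $\mu$ be the constant of nondegeneracy or growth. Choose $r_1$ so that $2r_1$ is below the radii in the hypotheses. With $C$ from (2), put $E:=C(2\varepsilon)^{2+\nu}$ and $C_1:=6\cdot2^{2+\nu}C$. Then $\eta\ge6E$. For each $J\in\mathcal J^2_\varepsilon f(x)$, fix $\bar J\in\mathcal J^2_0f(\bar x)$ with $|p_J-p_{\bar J}|\le E$ on $B_{2\varepsilon}(\bar x)$.

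Consider one pass of the algorithm, with data $W,z,\theta$. Set $\bar W:=\{\bar J:J\in W\}$, $d:=z-\bar x$ and $\gamma:=\max\{f(z)-\theta,0\}$. We have $|\mathcal T^W-\mathcal T^{\bar W}|\le E$ on $B_\varepsilon(x)$ and $\mathcal T^{\bar W}(\bar x)=\bar f$. Therefore
$$\theta\le\bar f+E. \tag{8}$$
We claim that
$$\tfrac\mu4\|d\|^2\le\gamma+2E. \tag{9}$$

- Under quadratic growth, (8) gives $\mu\|d\|^2\le f(z)-\bar f\le\gamma+E$.
- If $\bar W$ satisfies (N1), then $\mu\|d\|^2\le\mathcal T^{\bar W}(z)-\bar f\le\theta+E-\bar f\le2E$.
- If $\bar W$ satisfies (N2), then $B_{3\varepsilon/4}(\bar x)\subseteq B_\varepsilon(x)$ gives $\theta\le\bar f-\frac9{16}\mu\varepsilon^2+E$. Using $f(z)\ge\bar f$ and $\|d\|\le\frac54\varepsilon$, we obtain $\gamma+E\ge\frac9{16}\mu\varepsilon^2\ge\frac\mu4\|d\|^2$.

This proves (9).

The set $G(\bar x)$ is finite and the Hessians are bounded. So we can split $\mathcal J^2_0f(\bar x)$ into finitely many classes, say $N$, such that within a class the gradients agree and the Hessians differ by at most $\mu/4$. Let $J'$ be the jet obtained at $z$. If $\bar J'$ is in the same class as $\bar J$ for some $J\in W$, then
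$$f(z)=p_{J'}(z)\le p_{\bar J}(z)+\tfrac\mu8\|d\|^2+E\le\theta+\tfrac\mu8\|d\|^2+2E\le\theta+\tfrac12\gamma+3E,$$
where the last step uses (9). Thus $\gamma\le6E\le\eta$, and the algorithm stops. Every pass that does not stop therefore adds a new class. Since $W$ is nonempty at the start, there are at most $N$ passes.

In the last pass, $\gamma\le\eta$. Now (8) gives $f(z)\le\bar f+2\eta$, and (9) gives $\|d\|^2\le8\eta/\mu$. ∎

**Theorem 4.6.** *Let $\bar x$ be a limit point of Algorithm 2 at which $f$ is $\nu$-stable, and let $\limsup_j\sigma_j<\nu/2$. If $\bar x$ is nondegenerate, or if $f$ has quadratic growth at $\bar x$, then the method converges superlinearly to $\bar x$ in the sense of (3) and (4).*

*In particular, if $\sigma_j\to0$, this holds at every limit point with quadratic growth of a piecewise $C^{2,\nu}$ function, or of a semialgebraic function that satisfies the standing assumptions.*

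*Proof.* If a run is endless, then $\bar x$ is its limit and there is nothing to prove. Suppose that no run is endless. Take the constants of Lemma 4.5. Choose $j$ so large that $N_j\ge N$, $\varepsilon_j\le r_1$, and
$$C_1\delta^{2+\nu}\le\frac{\delta^{2+2\sigma_j}}{|\log\delta|},\qquad\frac{C_2}{|\log\delta|}\le\frac1{16}\qquad\forall\delta\in(0,\varepsilon_j].$$
By Lemma 4.2(b), some run $(i,j)$ starts with $\|w^0-\bar x\|\le\delta_0/4$.

Assume that this run reaches step $k$ with $\|w^k-\bar x\|\le\delta_k/4$. By Lemma 4.2(a), no value below $f(\bar x)$ is ever evaluated, so Lemma 4.5 applies. It gives (T3). It also gives
$$f(w^{k+1})\le f(\bar x)+2\eta_k\le f_{\rm rec}+2\eta_k,\qquad\|w^{k+1}-\bar x\|^2\le C_2\eta_k\le\delta_{k+1}^2/16.$$
The first estimate is (T2). The second yields $\|w^{k+1}-w^k\|\le(\delta_k+\delta_{k+1})/4\le\delta_k/2$, which is (T1), and it continues the induction. So the run is endless, a contradiction.

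The last statement follows from Lemmas 3.3 and 3.4. ∎

**Remark 4.7.** For piecewise $C^{2,1}$ functions, one may fix $\sigma_j=\sigma\in(0,1/2)$. Consider an endless run, and let $m$ be the number of selection functions near its limit. If a new jet comes from the same $f_a$ as a jet in $W$, then $f(z)\le\theta+O(\delta_k^3)\le\theta+\eta_k$ for large $k$. So each late step uses at most $m$ oracle calls, and $N_j$ can be replaced by $m$ in (4).

## 5 Generic objectives

For $v\in\mathbb R^n$, let $f_v(x):=f(x)-v^\top x$. This perturbation subtracts the same linear function from every $p_J$, so it preserves the standing assumptions and stability. We show that, for almost every $v$, it makes all points nondegenerate at once.

**Lemma 5.1.** *If $f$ is piecewise $C^{2,\nu}$, then for almost every $v$, every point is nondegenerate for $f_v$.*

*Proof.* Cover $\mathbb R^n$ by countably many open balls whose closures lie in neighborhoods as in Definition 2.2. It suffices to treat one ball. After multiplication by a cutoff function, we may assume that the $f_a$ are compactly supported $C^2$ functions on $\mathbb R^n$ with $\|\nabla^2f_a\|\le\rho$, for some $\rho>0$.

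By Lemma 3.3, there are finitely many sets $W\subseteq\mathcal J^2_0f_v(\bar x)$. Each satisfies $\mathcal T^W(z)=M_v(z)+o(\|z-\bar x\|^2)$, where $M=\max_{a\in I}f_a$ for some index set $I$. So it suffices to fix $I$ and show the following: for almost every $v$ and every $\bar x$, the function $M_v$ satisfies the analogue of (N1) or (N2) at $\bar x$ for some $\mu,r>0$.

The function $M+\frac\rho2\|\cdot\|^2$ is convex. Consider the Moreau envelope
$$e(w):=\min_x\big\{M(x)+\rho\|x-w\|^2\big\}.$$
Its minimizer $x=P(w)$ is unique and characterized by $2\rho(w-x)\in\partial M(x)$. The map $P$ is $2$-Lipschitz, and $\nabla e(w)=2\rho(w-P(w))$. These facts reduce to the convex case in [22]. By Rademacher's theorem and the area formula [12], the Lipschitz map $\nabla e$ sends the set where its derivative fails to exist or is singular to a null set. Let $v$ lie outside this null set, and let $\bar x$ be arbitrary.

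If $v\notin\partial M(\bar x)$, then $M_v$ decreases linearly in some direction, and (N2) holds. Otherwise put $\bar w:=\bar x+v/(2\rho)$. Then $P(\bar w)=\bar x$ and $\nabla e(\bar w)=v$, so $A:=\nabla^2e(\bar w)$ exists and is symmetric and nonsingular. Expanding the square gives
$$\min_x\big\{M_v(x)-M_v(\bar x)+\rho\|x-\bar x-h\|^2\big\}=e(\bar w+h)-e(\bar w)-v^\top h=\tfrac12q_A(h)+o(\|h\|^2).$$
If $A$ is positive definite, the choice $x=\bar x+h$ yields (N1). Otherwise, take a unit vector $u$ with $q_A(u)<0$ and set $h=tu/2$. The minimizer $x=P(\bar w+h)$ lies in $B_t(\bar x)$ and satisfies $M_v(x)-M_v(\bar x)\le\frac18t^2q_A(u)+o(t^2)$. This is (N2). ∎

**Lemma 5.2.** *If $f$ is semialgebraic and satisfies the standing assumptions, then for almost every $v$, every point is nondegenerate for $f_v$.*

*Proof.* **Step 1: jets along strata.** Apply (S3) to the maps $y\mapsto\mathcal J^2_0f(y)$ and $G$. The latter has finite values by Lemma 3.4, so $G=\{g_1,\dots,g_l\}$ on each manifold $\mathcal M$. Let $\bar x\in\mathcal M$, and let $\bar J=(\bar x,f(\bar x),g_a(\bar x),\bar{\mathcal H})$ be any jet at $\bar x$. We claim that, as $y\to\bar x$ in $\mathcal M$,
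$$f(y)=p_{\bar J}(y)+o(\|y-\bar x\|^2),\qquad g_a(y)=\nabla p_{\bar J}(y)+o(\|y-\bar x\|). \tag{10}$$

Take a continuous selection $J(y)$ of jets on $\mathcal M$ with $J(\bar x)=\bar J$. Near $\bar x$, its gradient component is $g_a(y)$. Stability with $\varepsilon=\|y-\bar x\|$ gives a jet $J'(y)$ at $\bar x$ such that the quadratic $p_{J(y)}-p_{J'(y)}$ is $o(\varepsilon^2)$ on $B_\varepsilon(\bar x)$. Its gradient is then $o(\varepsilon)$ on this ball, and its Hessian is $o(1)$. Hence $J'(y)\to\bar J$. Since $G(\bar x)$ is finite, the gradient component of $J'(y)$ equals $g_a(\bar x)$ for $y$ near $\bar x$. Evaluating $p_{J(y)}-p_{J'(y)}$ and its gradient at $y$ now gives (10).

Let $V$ be the tangent space of $\mathcal M$ at $\bar x$. From (10), we obtain
$$g_a(\bar x)-g_b(\bar x)\in V^\perp\quad\forall a,b,\qquad\bar{\mathcal H}u=Dg_a(\bar x)u\quad\forall u\in V. \tag{11}$$

**Step 2: choice of $v$.** For every $\mathcal M$ and every nonempty index set $I$ with $\dim\mathcal M+|I|-1\le n$, consider the $C^1$ map
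$$\Phi_{\mathcal M,I}(y,\lambda):=\sum_{a\in I}\lambda_ag_a(y),\qquad y\in\mathcal M,\quad\sum_{a\in I}\lambda_a=1.$$
By Sard's theorem, almost every $v$ is a regular value of all these maps. Fix such a $v$. Replacing $f$ by $f_v$ and $g_a$ by $g_a-v$ preserves (10) and (11), so we may assume $v=0$.

**Step 3: nondegeneracy.** Fix $\bar x\in\mathcal M$ and a nonempty $W\subseteq\mathcal J^2_0f(\bar x)$. Write $g_a$ for $g_a(\bar x)$, and let $K$ bound the Hessians of the jets at $\bar x$. The constants below depend on $W$ only through the set of gradients that occur in $W$. There are finitely many such sets, so the constants can be chosen uniformly.

If $0$ is not in the convex hull of these gradients, then $\mathcal T^W$ decreases linearly in some direction, and (N2) holds.

Otherwise, Carathéodory's theorem gives jets $J_a\in W$, $a\in I$, with affinely independent gradients $g_a$, and weights $\lambda_a>0$ with $\sum\lambda_a=1$ and $\sum\lambda_ag_a=0$. Let $\mathcal H_a$ be their Hessians, and put $\mathcal H:=\sum\lambda_a\mathcal H_a$. Then
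$$\sum_{a\in I}\lambda_ap_{J_a}(\bar x+d)=f(\bar x)+\tfrac12q_{\mathcal H}(d). \tag{12}$$
By (11), the restriction of $\mathcal H$ to $V$ depends only on $I$, and all $g_a$ lie in $V^\perp$. Hence $|I|-1\le\dim V^\perp$, and Step 2 applies. The derivative of $\Phi_{\mathcal M,I}$ at $(\bar x,\lambda)$, namely
$$(u,\dot\lambda)\mapsto\mathcal Hu+\sum_{a\in I}\dot\lambda_ag_a,\qquad u\in V,\quad\sum_{a\in I}\dot\lambda_a=0,$$
is therefore surjective. Counting dimensions gives $|I|-1=\dim V^\perp$, so $\operatorname{conv}\{g_a:a\in I\}$ is a neighborhood of $0$ in $V^\perp$. Projecting onto $V$ shows that the form $q_{\mathcal H}$ is nonsingular on $V$.

*Case 1: $q_{\mathcal H}(u)<0$ for a unit vector $u\in V$.* Take a $C^1$ curve $y(t)$ in $\mathcal M$ with $y(0)=\bar x$ and $y'(0)=u$. By (10) and (12),
$$f(y(t))=f(\bar x)+\tfrac12t^2q_{\mathcal H}(u)+o(t^2).$$
The first relation in (10) holds uniformly in $\bar J\in\mathcal J^2_0f(\bar x)$. Indeed, for every $\zeta>0$, finitely many of these jets approximate all others with equal gradients and with Hessians within $\zeta$. So $\mathcal T_{\bar x,0}(y(t))=f(y(t))+o(t^2)$. Since $\mathcal T^W\le\mathcal T_{\bar x,0}$, (N2) follows.

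*Case 2: $q_{\mathcal H}(u)\ge\beta\|u\|^2$ on $V$ for some $\beta>0$.* This includes $V=\{0\}$. Let $d_\perp$ be the component of $d$ in $V^\perp$. There is $c>0$ with $\max_{a\in I}g_a^\top d\ge c\|d_\perp\|$. Together with (12), this gives
$$\mathcal T^W(\bar x+d)-f(\bar x)\ge\max\Big\{c\|d_\perp\|-\tfrac K2\|d\|^2,\ \ \tfrac\beta2\|d\|^2-\tfrac{\beta+3K}2\|d\|\,\|d_\perp\|\Big\}.$$
If $c\|d_\perp\|\ge(1+K/2)\|d\|^2$, the first term is at least $\|d\|^2$. Otherwise, the second is at least $\frac\beta2\|d\|^2-O(\|d\|^3)$. Thus (N1) holds. ∎

We can now state our main result.

**Theorem 5.3.** *Let $f$ be piecewise $C^{2,\nu}$, or let $f$ be semialgebraic and satisfy the standing assumptions. Let $\sigma_j\to0$. Then there is a null set $\mathcal N\subseteq\mathbb R^n$ such that the following holds for every $v\notin\mathcal N$ and every $x^0$ for which $\{x:f_v(x)\le f_v(x^0)\}$ is bounded.*

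*Algorithm 2, applied to $f_v$, converges superlinearly to a critical point $\bar x$ of $f_v$ that satisfies (6) for $f_v$. It reaches $\|w^k-\bar x\|\le\alpha$ within $O(\log\log(1/\alpha))$ oracle calls in total, where the constant may depend on the problem and on the course of the algorithm but not on $\alpha$. If $f$ is a finite maximum, then $\bar x$ is a local minimizer of $f_v$ with quadratic growth.*

*Proof.* Take $\mathcal N$ from Lemma 5.1 or 5.2. By Theorem 4.3, there is a limit point $\bar x$, and it is critical and satisfies (6). It is stable by Lemma 3.3 or 3.4, and it is nondegenerate by the choice of $v$. Theorem 4.6 gives the rate.

By (6), the set $W=\mathcal J^2_0f_v(\bar x)$ cannot satisfy (N2), so it satisfies (N1). For a finite maximum, (7) turns this into quadratic growth of $f_v$. ∎

The set $\mathcal N$ does not depend on the starting point, on the answers of the oracle, or on the choices in Algorithm 1. If $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then the level set condition holds for all $v$ and $x^0$. For piecewise $C^{2,1}$ functions, the same proof allows any constant $\sigma_j=\sigma\in(0,1/2)$. By Remark 4.7, the R-order is then at least $1+\sigma$, and each late step costs at most $m$ oracle calls.

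## 6 Conclusion and outlook

The original radius control of second-order gradient sampling fails on a piecewise linear function, but its model remains useful without convexity or max-structure. With restarted radii, and under the standing assumptions and a bounded level set, the method finds critical points of semismooth functions. On almost every linear perturbation of a piecewise $C^{2,\nu}$ or semialgebraic function, it does so superlinearly. Our results are theoretical, and we have not tested the method numerically. The following questions remain.

- As in [13, 14], the subproblem is nonconvex, and we assume that it is solved globally. It would be useful to know when local solutions suffice.
- The bound (4) is asymptotic. We give no estimate for the number of oracle calls before the endless run starts.
- Without max-structure, (6) does not exclude concave kinks, such as that of $-|x|$ at $0$. A finer test would be needed to leave such points.
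- The standing assumptions exclude functions with locally unbounded Hessians, such as the Euclidean norm for $n\ge2$. The rate at general nonisolated minimizers is also open.
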